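# Sharp Limits of the Armijo Rule for the Newton Method with Periodic Hessian Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lampariello and Sciandrone introduced a line search with cubic decrease to obtain only stationary limit points when the Hessian is evaluated every $p\ge2$ iterations. We determine when Armijo backtracking can replace it. The Hessian is shifted, only when necessary, so that its smallest eigenvalue is at least a multiple of $\|g\|^\theta$, where $g$ is the gradient. On $C^\infty$ functions, the Armijo rule guarantees that bounded sequences of iterates have only stationary limit points if and only if $\theta<2^{p-2}/(2^{p-1}-1)$. On real analytic functions, it does so if and only if $\theta\le2$. For every $\theta>2$, it fails from an open set of starting points on a polynomial in four variables with compact level sets. If the Cholesky pivots, computed without interchanges, are tested instead of the eigenvalues, no positive exponent is safe for all polynomials in arbitrary dimension.

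**Key Words.** Unconstrained optimization, Shamanskii method, Armijo rule, modified Cholesky factorization, polynomial counterexamples.

## 1. Introduction

Let $f:R^n\to R$ be twice continuously differentiable, with gradient $g$ and Hessian $H$. The problem of interest is

$$\min_{x\in R^n}f(x).$$

In the line search form of the Shamanskii method (Refs. 1–2), one matrix serves for $p$ consecutive iterations:

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k,\qquad g_k=g(x_k).\tag{1}$$

For $k\in K_N=\{0,p,2p,\dots\}$, the matrix $B_k$ is $H(x_k)$, modified if necessary so as to be positive definite. For the other indices, $B_k=B_{k-1}$. Given $\gamma\in(0,1/2)$ and $\delta\in(0,1)$, the Armijo rule takes as $\alpha_k$ the first of the numbers $1,\delta,\delta^2,\dots$ such that

$$f(x_k+\alpha d_k)\le f(x_k)+\gamma\alpha g_k^Td_k.\tag{2}$$

Superlinear convergence calls for leaving the Hessian unchanged near every strong local minimizer. The tolerance that triggers a modification is therefore made to vanish with the gradient. We call *safeguard of exponent* $\theta>0$ a rule that assigns a symmetric matrix $B$ to each pair $(g,H)$ with $g\neq0$, in such a way that, for some constants $c,M>0$:

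(a) $\lambda_{\min}(B)\ge c\|g\|^\theta$, and $B$ is bounded on bounded sets of pairs;

(b) $B=H$ whenever $\lambda_{\min}(H)\ge M\|g\|^\theta$;

(c) $\|B-H\|\le M\lambda_{\min}(B)$.

An example is

$$B=H+2\max\{0,\|g\|^\theta-\lambda_{\min}(H)\}I.$$

Similar shifts occur in regularized Newton methods (Ref. 3). The modified Cholesky factorization of Ref. 4, suggested in Ref. 1, applies a gradient-dependent tolerance to the pivots.

A matrix accepted where the gradient is small may be reused where it is large. Lampariello and Sciandrone (Ref. 1) noted that, for this reason, the standard analysis gives $g_k\to0$ only along $K_N$. They replaced (2) with

$$f(x_k+\alpha d_k)\le f(x_k)-\gamma\alpha^3\|d_k\|^3,\tag{3}$$

and proved that all the limit points of a bounded sequence of iterates are then stationary. Their assumptions follow from (a), whatever $\theta$ and $p$ are. They did not determine whether the conclusion can actually fail under (2).

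We settle this question. Say that the Armijo rule is *adequate* on a class of functions if, for every function in the class, in any dimension, every bounded sequence generated by (1)–(2) has only stationary limit points. Set

$$\theta(p,\nu)=\Big[\sum_{l=0}^{p-2}(1+\nu)^{-l}\Big]^{-1}.$$

For every $p\ge2$, every $\gamma$ and $\delta$, and every safeguard of exponent $\theta$, we prove the following equivalences.

| Class of functions | The Armijo rule is adequate if and only if | Propositions |
|---|---|---|
| Hessian locally Hölder of order $\nu\in(0,1]$ | $\theta<\theta(p,\nu)$ | 2.2, 3.1 |
| $C^\infty$ | $\theta<\theta(p,1)=2^{p-2}/(2^{p-1}-1)$ | 2.2, 3.1 |
| Real analytic, or polynomial | $\theta\le2$ | 2.3, 4.3 |

For $\theta>2$, the counterexample is a polynomial in four variables with compact level sets. From an open set of starting points, the Hessian is never modified, and the gradient stays bounded away from zero at all the iterations outside $K_N$. In Proposition 4.4, we also show that a test on the pivots, without interchanges, fails on some polynomial for every positive exponent. There the dimension depends on the exponent, and we exhibit one bounded sequence.

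The later global convergence results for periodic Hessians in Refs. 5–6 adjust the regularization at every iteration, so they do not concern the fixed matrix of (1). Nonstationary limit points of the Newton method were constructed by Mascarenhas (Refs. 7–8) and by Jarre and Toint (Ref. 9). Those examples use no safeguard, and condition (a) excludes such behavior when $p=1$. Dai (Ref. 10) gave a polynomial counterexample for the BFGS method, with unbounded level sets. We know of no earlier counterexample or threshold for the safeguarded scheme (1).

We borrow two ideas. The first is to prescribe self-similar iterates approaching a cycle and then interpolate; see Refs. 7, 10, and 11, the last of which traces it to Powell. The second is the summation argument based on the Łojasiewicz inequality, as used by Absil, Mahony, and Andrews (Ref. 12).

## 2. Conditions Ensuring Convergence with the Armijo Rule

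Throughout, $\gamma$ and $\delta$ are fixed, and we consider infinite sequences with $g_k\ne0$. If $B$ is positive definite and $d=-B^{-1}g$, then $\|g\|^2\le\|B\|\,d^TBd$ and $\lambda_{\min}(B)\|d\|^2\le d^TBd$. Hence,

$$-g^Td\ge(\lambda_{\min}(B)/\|B\|)^{1/2}\|g\|\,\|d\|.\tag{4}$$

We first record a standard fact.

**Proposition 2.1.** Let $\{x_k\}$ be generated by (1)–(2) with any positive-definite matrices $B_k$. If $\{x_k\}$ and $\{B_k\}$ are bounded, then $\lambda_{\min}(B_k)^{1/2}\|g_k\|\to0$.

**Proof.** Otherwise, by (4), we have $-g_k^Td_k\ge\eta\|d_k\|$ on a subsequence, for some $\eta>0$. On this subsequence, $\|d_k\|\ge\eta/\|B_k\|$. Since $\{f(x_k)\}$ converges, (2) gives $\alpha_k\|d_k\|\to0$. Thus, eventually $\alpha_k<1$, and the stepsize $\alpha_k/\delta$ has been rejected.

The mean-value theorem gives points $w_k$ with $\|w_k-x_k\|\to0$ and $g(w_k)^Td_k>\gamma g_k^Td_k$. Then $\|g(w_k)-g_k\|\ge(1-\gamma)\eta$, contrary to the uniform continuity of $g$ on bounded sets. □

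In particular, (a) implies $g_k\to0$ along $K_N$. The next two results deal with the remaining iterates.

**Proposition 2.2.** Let $p\ge2$, and let $H$ be locally Hölder continuous of order $\nu\in[0,1]$, where $\nu=0$ means continuity only. Assume (a) and (c), with $\theta<\theta(p,\nu)$. If the sequence generated by (1)–(2) is bounded, then $g_k\to0$.

**Proof.** For $k\in K_N$, write $\epsilon=\|g_k\|$, $B=B_k$, $H=H(x_k)$, and $h_j=x_{k+j}-x_k$. Set $r=1+\nu$. With a constant $L$ independent of $k$, we have

$$g_{k+j}=g_k+Hh_j+R_j,\qquad\|R_j\|\le L\|h_j\|^r.$$

For $j<p$ and $\alpha=\alpha_{k+j}\le1$,

$$h_{j+1}=[(1-\alpha)I+\alpha B^{-1}(B-H)]h_j-\alpha B^{-1}(g_k+R_j).$$

Conditions (a) and (c) yield

$$\|h_{j+1}\|\le(1+M)\|h_j\|+(\epsilon+L\|h_j\|^r)/(c\epsilon^\theta).\tag{5}$$

Define $\pi_1=1-\theta$ and $\pi_{j+1}=r\pi_j-\theta$. This sequence is monotone, and

$$\pi_j=r^{j-1}\Big(1-\theta\sum_{l=0}^{j-1}r^{-l}\Big)>0,\qquad 1\le j\le p-1.$$

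We know that $\epsilon\to0$ along $K_N$. Induction in (5), starting from $h_0=0$, gives $\|h_j\|=O(\epsilon^{\pi_1})$ if $\{\pi_j\}$ is nondecreasing, and $\|h_j\|=O(\epsilon^{\pi_j})$ otherwise. Hence $h_j\to0$ for $j\le p-1$, and the assertion follows by uniform continuity. □

For analytic functions, neither condition (c) nor a bound on the period is needed.

**Proposition 2.3.** Let $f$ be real analytic, and let $K_N$ be any set of indices containing zero. Assume (a), with $\theta\le2$. If the sequence generated by (1)–(2) is bounded, then $g_k\to0$.

**Proof.** Set $\Delta_k=f(x_k)-\lim_lf(x_l)>0$. The Łojasiewicz inequality (see Ref. 12) states that, near any point $\bar x$,

$$\|g(x)\|\ge c_1|f(x)-f(\bar x)|^\beta$$

for some $c_1>0$ and $\beta\in(0,1)$. The set of limit points is compact, and $f$ is constant on it. A finite covering therefore gives $c_1$ and $\beta$ such that $\|g_k\|\ge c_1\Delta_k^\beta$ for large $k$. After reducing $c_1$, this holds for all $k$.

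Let $l\le k$ be the index at which $B_k$ was computed. Since $\Delta_l\ge\Delta_k$, condition (a) gives $\lambda_{\min}(B_k)\ge cc_1^\theta\Delta_k^{\beta\theta}$. By (2) and (4), for some constant $C$,

$$\|g_k\|\,\|x_{k+1}-x_k\|\le C\,\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^{\beta\theta/2}}\le C\int_{\Delta_{k+1}}^{\Delta_k}v^{-\beta\theta/2}\,dv.$$

As $\beta\theta/2<1$, the left-hand side is summable.

If $L$ is a Lipschitz constant for $g$ on a ball containing the iterates, then

$$\|g_k\|^2-\|g_{k+1}\|^2\le2L\|g_k\|\,\|x_{k+1}-x_k\|.$$

The bounded sequence $\{\|g_k\|^2\}$ thus has summable decreases, and so it converges. If its limit were positive, both $\|g_k\|$ and $\lambda_{\min}(B_k)$ would be bounded away from zero, contrary to Proposition 2.1. □

## 3. Smooth Counterexample

Estimate (5) allows the displacement to grow at each reuse of the matrix. We show that this growth can carry the iterate to a nonstationary region in $p-1$ steps. The last step of the cycle, almost orthogonal to the gradient, brings it back.

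**Proposition 3.1.** Let $p\ge2$, $\nu\in(0,1]$, $\theta\ge\theta(p,\nu)$, and $M>0$. There exist a function $f:R^3\to R$ with compact level sets and a starting point such that, under any rule satisfying (b), the sequence (1)–(2) has a nonstationary limit point. The Hessian of $f$ is locally Hölder continuous of order $\nu$. For $\nu=1$, $f$ is of class $C^\infty$.

**Proof.** Set $r=1+\nu$ and $\theta^*=\theta(p,\nu)$. Choose $\xi\in(0,1)$ with $M\xi^{\theta^*r^{2-p}}\le1$. We start from

$$\bar f(s,y,z)=\phi(s)+y^2/2+ya(s)+\psi(z),$$

where:

- $\phi(s)=-s|s|^r/(r+1)$ for $s\le\xi/3$, and $\phi=0$ on $[2\xi/3,2\xi]$. Moreover, $\phi$ is $C^\infty$ for $s>0$ and tends to $+\infty$ as $s\to+\infty$.
- $a:R\to[0,1]$ is $C^\infty$, with $a=0$ for $s\le\xi/3$ and $a=1$ for $s\ge2\xi/3$.
- $\psi\ge0$ is $C^\infty$, vanishes on $[-2,2]$, and tends to $+\infty$ as $|z|\to\infty$.

This function has compact level sets and the required regularity.

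For each integer $i\ge1$, put

$$t=\delta^i,\qquad\lambda=t^2,\qquad y_i=t/(1-\delta),\qquad z_i=1/i.$$

Consider the recursion

$$s_0=0,\qquad s_{j+1}=(\epsilon+s_j^r)/\lambda.\tag{6}$$

By continuity, we can choose $\epsilon=\epsilon_i>0$ so that $s_{p-1}=\xi$. The numbers $s_j$ increase strictly and satisfy $s_j^r\le\lambda s_{j+1}$. Consequently,

$$s_j\le\lambda^{1/r}\le t\quad(j\le p-2),\qquad\epsilon=\lambda s_1\le\lambda^{1/\theta^*}\xi^{r^{2-p}}.\tag{7}$$

In particular, $\epsilon\le\lambda$ and $M\epsilon^\theta\le\lambda$.

Define the polynomials

$$q_i=3y_i+\tfrac12[(y-y_i)^2-y^2]-\epsilon s+\tfrac\lambda2[s^2+(z-z_i)^2],$$

$$\hat q_i=2y_i-t+\tfrac12[(y-y_i)^2-y^2]+t[\xi(s-\xi)+(z_i-z_{i+1})(z-z_i)].$$

Multiply them by scaled copies of a fixed $C^\infty$ cutoff function, supported in the balls of radius $1/(4i^2)$ centered at $(0,0,z_i)$ and $(\xi,0,z_i)$, respectively. The cutoffs equal one on the concentric balls of half that radius. Let $f$ be $\bar f$ plus the sum of all these products for $i\ge i_0$, where $i_0$ is large.

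The balls are disjoint. The derivatives of order $l$ of the added terms are $O(i^{2l}\delta^i)$, which is summable. Thus $f-\bar f$ is $C^\infty$ and has compact support.

We show that a cycle starting at $P_i=(0,y_i,z_i)$ reaches $Q_i=(\xi,y_i,z_i)$ after $p-1$ steps and ends at $P_{i+1}$. We have

$$f(P_i)=3y_i,\qquad g(P_i)=(-\epsilon,0,0),\qquad H(P_i)=\operatorname{diag}(\lambda,1,\lambda).$$

By (b), this Hessian is not modified.

For $0\le s\le t$, we have $f(s,y_i,z_i)=3y_i+\chi(s)$, where $\chi(s)=\phi(s)-\epsilon s+\lambda s^2/2$. The other two partial derivatives vanish on this segment. Unit steps therefore follow (6). The first $p-2$ of them stay on the segment, and they satisfy (2) because $\chi''\le\lambda$ there and $\gamma<1/2$.

The next unit step leads to $Q_i$. For this step, $-g^Td\le\lambda=t^2$, while $f$ passes from $3y_i+O(t^2)$ to $f(Q_i)=3y_i-t$. Hence it is also accepted.

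At $Q_i$, the gradient is $(t\xi,1,t(z_i-z_{i+1}))$, so that

$$td=(-\xi,-t,z_{i+1}-z_i)=P_{i+1}-Q_i.$$

The stepsize $t$ reduces $f$ by $2t$, and $-tg^Td\le3t$. It therefore satisfies (2). Every earlier trial point has $s\le\xi-\xi/\delta<0$ and lies outside the balls. At such a point, $f\ge\phi(\xi-\xi/\delta)>f(Q_i)$, so the trial is rejected.

Starting from $P_{i_0}$, the iterates thus accumulate at $(\xi,0,0)$, where the gradient is $(0,1,0)$. □

The thresholds $\theta(p,1)=1,2/3,4/7,\dots$ decrease to $1/2$. Hence $1/2$ is the largest exponent that works on $C^\infty$ functions for all periods. On the class $C^2$ considered in Ref. 1, the Armijo rule is adequate for $\theta<1/(p-1)$. Taking $\nu$ small shows that it is not adequate for $\theta>1/(p-1)$.

## 4. Polynomial Counterexamples

By the proof of Proposition 2.3, an analytic counterexample with $\theta$ close to $2$ needs gradients, along $K_N$, that are not much larger than the remaining decrease in $f$. The following function provides them. It also makes the Newton iteration contract at the rate $\delta$ used in backtracking.

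**Proposition 4.1.** Let $m$ be an integer with $(m-1)(1-\delta)>1$. There exists an even polynomial $h$, with $h(1)=1$, such that $F(z,u)=z^mh(u)$ has the following properties for $z>0$ and $\sigma=\pm1$:

(i) $\nabla^2F(z,\sigma)$ is positive definite;

(ii) for $u$ near $\sigma$, the Newton iterate from $(z,u)$ is

$$\big(z[\delta+O(|u-\sigma|)],\ -\sigma+O(|u-\sigma|^2)\big);$$

(iii) the Newton step $d$ at $(z,\sigma)$ satisfies $\nabla F^Td=-(2-\delta)z^m$.

**Proof.** By homogeneity in $z$ and symmetry in $u$, we may take $z=\sigma=1$. Prescribe

$$h'(1)=h_1=\frac{1-(m-1)(1-\delta)}2<0,\qquad h''(1)=h_2=\frac{mh_1^2-h_1/2}{m-1}.$$

At $(1,1)$, we then have

$$\nabla F=\begin{pmatrix}m\\h_1\end{pmatrix},\qquad\nabla^2F=\begin{pmatrix}m(m-1)&mh_1\\mh_1&h_2\end{pmatrix}.$$

The determinant is $-mh_1/2>0$, which proves (i). Substitution shows that the Newton step is $(\delta-1,-2)$, and (iii) follows.

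For $u$ near $1$, the second component of the Newton iterate is

$$u+hh'/[(m-1)hh''-m(h')^2].$$

Its derivative at $1$ is an affine function of $h'''(1)$, with slope $-4(m-1)/h_1\ne0$. Choose $h'''(1)$ so that this derivative vanishes. Then (ii) holds. The four prescribed values are attained by a cubic polynomial in $u^2$. □

### 4.1. Failure from an Open Set of Starting Points

The trial stepsizes form a discrete set. To return to the right place, the search directions must therefore acquire the right lengths. We obtain this from an attracting fixed point of a planar map.

Given polynomials $a$ and $b$, write $Z=(s,Y)$ and

$$G(Z)=Y^2b(s)/2,\qquad A(Z)=Ya(s).$$

For $\rho\in(0,1/2)$, define

$$\begin{aligned}Z_1&=Z_0-\nabla^2G(Z_0)^{-1}\nabla G(Z_0),\\Z_{j+1}&=Z_j-\nabla^2G(Z_0)^{-1}\nabla A(Z_j),\qquad1\le j\le p-1,\\\mathcal R(Z_0)&=\operatorname{diag}(1,1/\rho)\,Z_p.\end{aligned}\tag{8}$$

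**Proposition 4.2.** Let $p\ge2$, $\rho\in(0,1/2)$, and $Z^*=(0,-1)$. We can choose $b$, nodes $1=\xi_1<\dots<\xi_{p-1}$ and $\xi_p=0$, and the values of $a,a',a''$ at $\xi_1,\dots,\xi_{p-1}$, so that:

(i) $\nabla^2G(Z^*)$ is positive definite, and $a(\xi_j)\ne0$ for $j<p$;

(ii) for $Z_0=Z^*$, the first component of $Z_j$ is $\xi_j$, and $\mathcal R(Z^*)=Z^*$;

(iii) the Jacobian of $\mathcal R$ at $Z^*$ depends only on these choices and has spectral radius less than one;

(iv) $\xi_j+T(\xi_{j+1}-\xi_j)\notin[0,\xi_{p-1}]$ for all $j<p$ and $T\ge1/\delta$.

**Proof.** Set $\beta=\rho/2$, $b(0)=1$, $b'(0)=\beta$, and $b''(0)=\beta+2\beta^2$. Then

$$C=\nabla^2G(Z^*)=\begin{pmatrix}\beta/2+\beta^2&-\beta\\-\beta&1\end{pmatrix},\qquad\det C=\beta/2>0.$$

Since $\nabla G(Z^*)=(\beta/2,-1)$, we obtain $Z_1=(1,\beta)$.

Let $\Delta_j=Z_{j+1}-Z_j$, and let a dot denote a directional derivative with respect to $Z_0$ at $Z^*$. In particular, $\dot C$ is the derivative of $\nabla^2G(Z_0)$. Differentiating (8) gives

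$$C\dot Z_1=-\dot C\Delta_0,\qquad C\dot Z_{j+1}=[C-\nabla^2A(Z_j)]\dot Z_j-\dot C\Delta_j.\tag{9}$$

Suppose first that $p=2$. Take $a(1)=\rho$ and $a'(1)=1/2-\rho$. For $Z_0=(0,-w)$, direct substitution gives

$$Z_1=(1,\beta w),\qquad Z_2=(1-1/w,\ \beta w-\beta-\rho).$$

Thus (ii) holds, and the second column of the Jacobian is $(-1,-1/2)$.

For the first column, we differentiate with respect to $s$, so that

$$\dot C=\begin{pmatrix}b'''(0)/2&-b''(0)\\-b''(0)&\beta\end{pmatrix},\qquad\Delta_0=(1,1+\beta),\qquad\Delta_1=(-1,-\beta-\rho).$$

By (9), the second component of $C\dot Z_1$ is $\beta^2$. Its first component can be assigned through $b'''(0)$. Since $(C^{-1})_{11}\ne0$, the first component $\dot s_1$ of $\dot Z_1$ can also be assigned.

The second component of $C\dot Z_2$ is

$$-\beta(1-\rho)-(1/2-\rho)\dot s_1.$$

Choose $\dot s_1$ so that it vanishes; this value is nonzero. The first component of $C\dot Z_2$ depends on $a''(1)$ only through the term $-\beta a''(1)\dot s_1$, so we can make it vanish too. The first column of the Jacobian is then zero, and the eigenvalues are $0$ and $-1/2$.

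For $p>2$, keep the same $b$. Take a small $\eta>0$, and prescribe

$$\xi_{j+1}=\xi_j+\eta^j\ \ (j\le p-2),\qquad Z_j=(\xi_j,\beta)\ \ (1\le j\le p-1),\qquad Z_p=(0,-\rho).$$

Define $(\beta a'(\xi_j),a(\xi_j))=-C\Delta_j$, which ensures (ii). Set $a''(\xi_j)=0$ for $j\le p-2$, and give $a''(\xi_{p-1})$ the value found for $p=2$.

For $1\le j\le p-2$, we have $a(\xi_j)=\beta\eta^j\ne0$, and both $\Delta_j$ and $\nabla^2A(Z_j)$ tend to zero with $\eta$. The data of the last step tend to those for $p=2$. By (9), so does the Jacobian. Hence (i) and (iii) hold for small $\eta$.

Finally, the number in (iv) is negative for $j=p-1$. For $j\le p-2$ and $\eta<1-\delta$, it exceeds $\xi_j+\eta^j/(1-\eta)>\xi_{p-1}$. □

**Proposition 4.3.** Let $p\ge2$, $\theta>2$, and $M>0$. There exist a polynomial $f:R^4\to R$ with compact level sets and a nonempty open set of starting points with the following property. Under any rule satisfying (b), the scheme (1)–(2) never modifies the Hessian, and

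$$\lim_{k\to\infty,\ k\in K_N}\|g_k\|=0,\qquad\liminf_{k\to\infty,\ k\notin K_N}\|g_k\|>0.$$

**Proof.** Choose $m$ so large that

$$(m-1)(1-\delta)>1,\qquad\theta(m-1)\ge2m+3,\qquad1-2\delta^m>2\gamma.\tag{10}$$

Apply Proposition 4.1, and Proposition 4.2 with $\rho=\delta^{m+1}<1/2$. Choose a norm $|\cdot|_*$ on $R^2$ and $\kappa_0<1$ such that the induced norm of the Jacobian of $\mathcal R$ at $Z^*$ is less than $\kappa_0$. Fix $\kappa\in(\max\{\kappa_0,\delta\},1)$, and then an integer $N$ with $\kappa^{N-2}\le\delta^{2m+3}$.

By Hermite interpolation, take a polynomial $a$ that has the prescribed data and satisfies $a(s)=O(s^N)$ at zero. Take also a polynomial $e$ such that

$$e(s)=e_j+O((s-\xi_j)^N)\ \text{ at }\xi_j,\qquad e_j=2-j/p,\qquad j=1,\dots,p.$$

Set $\Pi(s)=\prod_{j=1}^p(s-\xi_j)$ and

$$E=y^2b(s)/2+ya(s)+e(s)F(z,u),$$

$$f(s,y,z,u)=E+\Pi(s)^K+y^K+z^K+(u^2-1)^K,$$

where $K$ is even and larger than both $N$ and $\deg E$. The last four terms dominate at infinity, so the level sets are compact.

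*Scaling.* For a large integer $i$, put

$$t=\delta^i,\qquad\bar\alpha=t^{m+1}=\rho^i,\qquad\sigma=(-1)^i.$$

Introduce the variables $Y=y/\bar\alpha$ and $\zeta=z/t$, and write $Z=(s,Y)$. As long as the Hessian is not modified, (1)–(2) are invariant under this linear change. Let $U_i$ be the open set defined by

$$|Z-Z^*|_*<\kappa^i,\qquad|u-\sigma|<\kappa^i,\qquad|\zeta-1|<1/2-\kappa^{i/2}.$$

We prove that, for all large $i$, one cycle maps $U_i$ into $U_{i+1}$. All estimates are uniform over the starting points $(Z_0,\zeta_0,u_0)$ in $U_i$. We denote by $Z_j$ the points given by (8). Their first components are $\xi_j+O(\kappa^i)$.

Consider points with bounded scaled coordinates, with $s=\xi_j+O(\kappa^i)$ and $u=\pm1+O(\kappa^i)$. There, the function $f$ and its first and second scaled derivatives differ by $O(\kappa^{i(N-2)})=O(t\bar\alpha^2)$ from those of

$$\bar\alpha^2G(Z)+t^mF(\zeta,u)\qquad(j=p),\tag{11}$$

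$$\bar\alpha^2G(Z)+\bar\alpha A(Z)+e_jt^mF(\zeta,u)\qquad(j<p).\tag{12}$$

*The Hessian.* By (11), the scaled Hessian at the starting point is $D+O(t\bar\alpha^2)$, where

$$D=\operatorname{diag}\big(\bar\alpha^2\nabla^2G(Z_0),\ t^m\nabla^2F(\zeta_0,u_0)\big).$$

The matrix $D$ is positive definite, with $\|D^{-1}\|=O(\bar\alpha^{-2})$. Hence the inverse of the scaled Hessian is

$$(I+O(t))D^{-1}.\tag{13}$$

The scaling factors $\bar\alpha$ and $t$ are at most one. In the original variables, we therefore have $\lambda_{\min}(H)\ge c_1\bar\alpha^2$ for some $c_1>0$. Moreover, $\|g\|=O(t^{m-1})$, so that $\|g\|^\theta=O(t\bar\alpha^2)$ by (10). By (b), the Hessian is not modified.

*The first step.* By (11) and (13), the scaled direction consists of the Newton steps for $G$ and $F$, up to an error $O(t)$. The unit step leads to

$$Z=Z_1+O(t),\qquad\zeta=\delta\zeta_0+O(\kappa^i),\qquad u=-\sigma+O(\kappa^{2i}+t).\tag{14}$$

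Set $W=t^m\zeta_0^m$. The decrease in $f$ is $(1-e_1\delta^m+o(1))W$, while $-g^Td=(2-\delta+o(1))W$. By (10), the unit step is accepted.

*The other steps.* Let $1\le j\le p-1$. Suppose that the $j$th point has $Z=Z_j+O(t)$, with $\zeta$ and $u$ as in (14). By (12), its scaled gradient is

$$\big(\bar\alpha[\nabla A(Z_j)+O(t)],\ O(t^m),\ O(t^m)\big).$$

By (13), the scaled direction satisfies

$$\bar\alpha d=(Z_{j+1}-Z_j,0,0)+O(t).\tag{15}$$

The number $\bar\alpha$ is a power of $\delta$. With this stepsize, $f$ decreases by $(\delta^m/p+o(1))W$, whereas $-\bar\alpha g^Td=O(\bar\alpha)=o(W)$. Thus (2) holds.

Every earlier trial stepsize has the form $T\bar\alpha$, with $T\ge1/\delta$. By (15), the trial point has scaled coordinates $O(T)$, so that $|E|=O(t^mT^K)$ there. By Proposition 4.2(iv), its coordinate $s$ is at distance at least $c_2T$ from all the nodes, for some $c_2>0$. At this point,

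$$f\ge(c_2T)^{pK}-O(t^mT^K)\ge c_2^{pK}/2.$$

The current value of $f$ is $O(t^m)$, so the trial is rejected. The Armijo rule therefore selects $\bar\alpha$, and the induction hypothesis holds for $j+1$.

*The return.* In the variables scaled for the index $i+1$, the cycle ends at

$$Z=\mathcal R(Z_0)+O(t),\qquad\zeta=\zeta_0+O(\kappa^i),\qquad u=-\sigma+O(\kappa^{2i}+t).$$

For large $i$, we have

$$|Z-Z^*|_*\le\kappa_0\kappa^i+O(\delta^i)<\kappa^{i+1},\qquad|u+\sigma|<\kappa^{i+1},$$

and $|\zeta-\zeta_0|<\kappa^{i/2}-\kappa^{(i+1)/2}$. The final point thus belongs to $U_{i+1}$.

Start anywhere in $U_{i_0}$, with $i_0$ large. Along $K_N$, the gradient is $O(t^{m-1})$. The other iterates accumulate only at the points $(\xi_j,0,0,\pm1)$, $j<p$, where $\partial f/\partial y=a(\xi_j)\ne0$. □

Both the reuse of the Hessian and the Armijo rule are needed for this behavior. Under (a), all limit points are stationary for the same polynomial if we take $p=1$, by Proposition 2.1, or if we use (3), by Ref. 1.

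### 4.2. Failure of Tests on the Cholesky Pivots

Write a positive-definite matrix as $H=L\Omega L^T$, with $L$ unit lower triangular and $\Omega$ diagonal. Its pivots, the diagonal entries of $\Omega$, are successive Schur complements. They satisfy

$$\Omega_{jj}=\min\{d^THd:\ d_j=1,\ d_l=0\text{ for }l>j\}.\tag{16}$$

We now replace (b) with the following condition:

(b′) $B=H$ whenever $H$ is positive definite and all its pivots are at least $M\|g\|^\tau$.

Large pivots can coexist with a very small eigenvalue. As a result, Proposition 2.3 has no counterpart for these rules that is independent of the dimension.

**Proposition 4.4.** Let $p\ge2$, $\tau>0$, and $M>0$. There exist a dimension $n$, a polynomial $f:R^n\to R$, and a starting point with the following property. Under any rule satisfying (b′), the sequence (1)–(2) is bounded, the Hessian is never modified, and

$$\liminf_{k\to\infty,\ k\notin K_N}\|g_k\|>0.$$

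**Proof.** Set $\epsilon=1-2\gamma$ and $\omega=(1-\delta)/2$. We now use the nodes $\xi_j=\omega^{j-1}$, for $1\le j\le p-1$, and $\xi_p=0$. Choose $m$ so large that

$$(m-1)(1-\delta)>1,\qquad\tau(m-1)>4,\qquad\delta^m<\epsilon\xi_{p-1}^2.$$

Put $e_j=\epsilon\xi_j(\xi_j-\xi_{j+1})$ for $j<p$, and $e_p=\delta^m$. Since $\omega^2<1-\omega$, we have

$$\epsilon\ge e_1>\dots>e_p.\tag{17}$$

Define also

$$k_l=[1+l(\delta-1)-\delta^l]/4,\qquad\mu=-1/(4k_{m+1}).$$

Here $k_1=0$, and $k_l/l$ is strictly decreasing because $(1-\delta^l)/l$ is.

*The Newton step.* We take $n=2m+4$, with the variables in the order

$$s,\ y,\ z,\ u,\ v_1,\ w_1,\ \dots,\ v_m,\ w_m.$$

Introduce the polynomials

$$\ell=s+(u^2-1)/4,\qquad r_0=y-\epsilon z^ms+\mu z^{m+1},$$

$$r_l=v_l-z^ls,\qquad\hat r_l=w_l-z^l[1+k_l(u^2-1)],\qquad1\le l\le m.$$

With $F$ as in Proposition 4.1, set

$$\Phi=F(z,u)+\tfrac12z^{2m+2}\ell^2+\tfrac12r_0^2+\tfrac12\sum_{l=1}^m(r_l^2+\hat r_l^2).$$

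For $\sigma=\pm1$, let $P=P(t,\sigma)$ be the point

$$s=0,\quad y=-\mu t^{m+1},\quad z=t,\quad u=\sigma,\quad v_l=0,\quad w_l=t^l.$$

All of $\ell,r_0,r_l,\hat r_l$ vanish at $P$. Hence $\nabla\Phi(P)=\nabla F(P)$, and the Hessian of $\Phi$ at $P$ is

$$B=\nabla^2F+t^{2m+2}\nabla\ell\nabla\ell^T+\nabla r_0\nabla r_0^T+\sum_{l=1}^m(\nabla r_l\nabla r_l^T+\nabla\hat r_l\nabla\hat r_l^T).\tag{18}$$

Let $P^+=P(\delta t,-\sigma)$. Let $V$ be the vector whose only nonzero components are

$$V_s=1,\qquad V_y=\epsilon t^m+t^{m+1},\qquad V_{v_l}=t^l.$$

By the definitions of $k_l$ and $\mu$, the gradients at $P$ have the following scalar products.

| | $\nabla\ell$ | $\nabla r_0$ | $\nabla r_l$ | $\nabla\hat r_l$ |
|---|---|---|---|---|
| $P^+-P$ | $-1$ | $-t^{m+1}$ | $0$ | $0$ |
| $V$ | $1$ | $t^{m+1}$ | $0$ | $0$ |

Set $Q_j=P^++\xi_jV$. The $(z,u)$ part of $Q_1-P$ is the Newton step for $F$. Therefore,

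$$B(Q_1-P)=-\nabla\Phi(P),\qquad BV=t^{m+1}q,\tag{19}$$

where $q=\nabla r_0(P)+t^{m+1}\nabla\ell(P)$. The $y$ component of $q$ is one, its other components are $O(t^m)$, and $q^TV=2t^{m+1}$.

*The pivots.* For small $t>0$ and a vector $d$, write

$$\|d\|_B=(d^TBd)^{1/2},\qquad S=|d_s|+|d_z|/t+|d_u|.$$

Below, $C$ denotes various constants independent of $t$ and $d$. The first two terms of (18) give

$$|d_z|/t+|d_u|\le Ct^{-m/2}\|d\|_B,\qquad|d_s+\sigma d_u/2|\le t^{-m-1}\|d\|_B.$$

Hence,

$$S\le Ct^{-m-1}\|d\|_B.\tag{20}$$

Assign level $0$ to $s,y,z,u$, and level $l$ to $v_l,w_l$. By (18), every component of $d$ of level $l$ has absolute value at most

$$\|d\|_B+Ct^lS.\tag{21}$$

In particular, $B$ is positive definite.

Suppose that the components of level greater than $l$ vanish. We claim that $S\le Ct^{-l-2}\|d\|_B$. If $l+2>m$, this follows from (20). Otherwise, (18) gives

$$t^j|d_s|\le\|d\|_B,\qquad t^j|jd_z/t+2k_j\sigma d_u|\le\|d\|_B,\qquad j=l+1,\ l+2.$$

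The two vectors $(j,2k_j)$ are linearly independent, and the claim follows.

By (21), the components of level $l$ are then at most $Ct^{-2}\|d\|_B$ in absolute value. By (16), all the pivots of $B$ are at least $t^4/C$. Since $\|\nabla\Phi(P)\|=O(t^{m-1})$ and $\tau(m-1)>4$, the test in (b′) is passed for small $t$.

*Interpolation.* Fix $\sigma$. For $j<p$, regard $Q_j$ and $G_j=(\xi_j-\xi_{j+1})q$ as polynomial functions of $t$, and define

$$\varphi_j(t)=\int_0^tG_j(v)^TQ_j'(v)\,dv.$$

The $y$ component of $Q_j$ is $\epsilon\xi_jt^m+O(t^{m+1})$. In view of the form of $q$, this gives

$$\varphi_j(t)=e_jt^m+O(t^{m+1}).\tag{22}$$

The $z$ component of $Q_j(t)$ is $\delta t$. Since $\varphi_j'=G_j^TQ_j'$, the polynomial

$$\Phi_{j,\sigma}(x)=\varphi_j(z/\delta)+G_j(z/\delta)^T[x-Q_j(z/\delta)]$$

has value $\varphi_j(t)$ and gradient $G_j(t)$ at $Q_j(t)$.

Associate $\Phi$ with the pairs $(s,u)=(0,\pm1)$, and $\Phi_{j,\sigma}$ with the pair $(\xi_j,-\sigma)$. For each of these $2p$ pairs, take a polynomial in $(s,u)$ that equals one at that pair and zero at the others, and whose first and second derivatives vanish at all of them. Multiply it by the associated polynomial, and let $E$ be the sum of the products. Finally, set

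$$f=E+\prod_{j=1}^p(s-\xi_j)^K,$$

where $K\ge\max\{4,\deg E\}$ is even. At every point $P$ or $Q_j$, the function $f$ has the same value, gradient, and Hessian as the associated polynomial.

*The line searches.* Let $t=\delta^i$ and $\sigma=(-1)^i$, with $i$ large. At $P$, the Hessian is not modified, and the unit step leads to $Q_1$ by (19). We have $-g^Td=(2-\delta)t^m$. By (17) and (22), the decrease in $f$ is at least $(2\gamma+o(1))t^m$. The step is accepted.

At $Q_j$, $j<p$, formula (19) shows that the stepsize $t^{m+1}$ leads to $Q_{j+1}$. The decrease is $(e_j-e_{j+1}+o(1))t^m$, whereas $-t^{m+1}g^Td\le2t^{m+1}$. Hence (2) holds.

The earlier trial points have the form $P^++sV$, with

$$s\le\xi_j[1-(1-\omega)/\delta]<0.$$

When $t=0$, all the components of $P^++sV$ other than $s$ and $u$ vanish, and so do $\Phi$ and every $\Phi_{j,\sigma}$ at this point. Thus $E(P^++sV)$, as a polynomial in $(t,s)$, is divisible by $t$. It follows that

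$$|E(P^++sV)|\le Ct(1+|s|)^K.$$

The other term of $f$ is at least $|s|^{pK}$. For small $t$, the values of $f$ at these trial points therefore exceed a positive constant, and all the trials are rejected.

The cycle ends at $Q_p=P(\delta^{i+1},(-1)^{i+1})$, and the argument repeats. The iterates are bounded, and $\partial f/\partial y=\xi_j-\xi_{j+1}>0$ at each $Q_j$, $j<p$. □

## 5. Conclusions

The convergence theorem of Ref. 1 does not remain true when its line search is replaced by the Armijo rule, even for polynomials with compact level sets and even after excluding a set of starting points of measure zero. For safeguards satisfying (a)–(c), we have found exactly which exponents permit the replacement on functions with Hölder continuous Hessians, on smooth functions, and on analytic functions. For tests on the Cholesky pivots without interchanges, no positive exponent permits it in all dimensions.

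In all the examples, the gradient tends to zero at the points where the Hessian is evaluated, so a stopping test on the gradient norm is eventually met. What fails is the stationarity of the limit points of the other iterates, which is the property that condition (3) was designed to secure.
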